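\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\tr}{tr}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Regret Analysis for Stochastic Bandits\\ with Linear Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the $\widetilde{\mathcal O}(\frac{d\sqrt T}{\tau-c_0})$ regret bound of Pacchiano, Ghavamzadeh, Bartlett and Jiang for their \emph{optimistic-pessimistic linear bandit} (OPLB) algorithm. The algorithm, the constants and the confidence level are unchanged. Beyond the standard confidence ellipsoid, the proof consists of two lemmas of a few lines each. One proves optimism by adding the worst-case cost error, rescaled, to the true reward parameter. The other bounds the widths of the randomized policies by applying Markov's inequality to a determinant. The original statement omits conditions on the regularizer and the dimension. We make these explicit, and show by counterexamples that the bound can fail without them.
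\end{abstract}

\section{Introduction}

In a \emph{stochastic linear bandit}, an agent repeatedly picks a vector from a decision set and receives a noisy linear function of it. Algorithms based on \emph{optimism} have regret $\widetilde{\mathcal O}(d\sqrt T)$ in this model \citep{dani08,abbasi11}. Their analysis starts from one observation. The best action and the true parameter form a candidate in the maximization that the algorithm solves, so the value it computes is at least the optimal reward.

An unknown \emph{stage-wise constraint} breaks this argument. If the expected cost must stay below a threshold $\tau$ in every round, the agent has to use policies that are feasible for all plausible cost parameters, and the optimal policy need not be one of them. \citet{pacchiano20} showed how to compensate when a safe action of cost $c_0<\tau$ is known. Their algorithm, OPLB, enlarges the reward confidence set by the factor $1+2/(\tau-c_0)$, and their main result (their Theorem~2) bounds its regret. The proof derives closed forms for the optimistic reward and the pessimistic cost, compares an inverse Gram matrix with the pseudo-inverse of a projected one by block inversion, and establishes optimism in two cases. It then splits the remaining regret into three sums, which it controls with the Azuma--Hoeffding inequality and the elliptical potential lemma.

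In this paper, we replace these steps with two short lemmas. We recall the setting in Section~\ref{sec:setting} and the algorithm in Section~\ref{sec:algo}, and give the proof in Section~\ref{sec:analysis}. The main idea is to compare \emph{parameters} rather than confidence widths. Cost errors and reward errors are measured in the same norm, so a rescaled cost error can be added to the true reward parameter without leaving the enlarged confidence set. This gives an explicit candidate for the algorithm's maximization, as in the unconstrained case. Section~\ref{sec:related} compares the argument with earlier ones and credits the ideas it borrows.

\section{Problem Formulation}
\label{sec:setting}

We write $[T]=\{1,\dots,T\}$ and $\|x\|_A=\sqrt{x^\top Ax}$. In round $t\in[T]$, the agent sees a compact decision set $\mathcal A_t\subset\mathbb R^d$, which may depend on the past. It chooses a \emph{policy} $\pi_t$, that is, a distribution on $\mathcal A_t$. It then draws $x_t\sim\pi_t$ and observes
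\[
r_t=\ip{x_t}{\theta_*}+\xi_t^r,\qquad c_t=\ip{x_t}{\mu_*}+\xi_t^c,
\]
where $\theta_*$ and $\mu_*$ are unknown. Let $\mathcal G_t$ be the $\sigma$-field of everything that precedes the draw of $x_t$, including $\mathcal A_t$ and $\pi_t$.

For a policy $\pi$, put $x_\pi=\mathbb E_{x\sim\pi}[x]$ and $r_\pi=\ip{x_\pi}{\theta_*}$. The policy is \emph{feasible} if $\ip{x_\pi}{\mu_*}\le\tau$. With $\pi_t^*$ a feasible policy on $\mathcal A_t$ of largest reward, the regret is
\[
\mathcal R_\Pi(T)=\sum_{t=1}^T\big(r_{\pi_t^*}-r_{\pi_t}\big).
\]
The following assumptions are those of \citet{pacchiano20}, and are in force throughout.

\begin{assumption}
Given $\mathcal G_t$ and $x_t$, each $\xi\in\{\xi_t^r,\xi_t^c\}$ is centered and satisfies $\mathbb E[e^{a\xi}\mid\mathcal G_t,x_t]\le e^{a^2R^2/2}$ for all $a\in\mathbb R$.
\end{assumption}
\begin{assumption}
Both $\|\theta_*\|$ and $\|\mu_*\|$ are at most a known $S>0$.
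\end{assumption}
\begin{assumption}
Every action satisfies $\|x\|\le L$.
\end{assumption}
\begin{assumption}\label{ass:range}
Every action satisfies $\ip{x}{\theta_*}\in[0,1]$ and $\ip{x}{\mu_*}\in[0,1]$.
\end{assumption}
\begin{assumption}
Every $\mathcal A_t$ contains a known action $x_0$, whose cost $c_0=\ip{x_0}{\mu_*}<\tau$ is also known.
\end{assumption}

\noindent\textbf{Notation.} Let $\Delta=\tau-c_0$ and $r_0=\ip{x_0}{\theta_*}$, and let $\pi_0$ be the point mass at $x_0$. Let $P$ be the orthogonal projection onto $\mathcal V=\{v:\ip{x_0}{v}=0\}$. We split $\mu_*=\mu_*^o+\mu_*^\perp$ with $\mu_*^\perp=P\mu_*$. The agent knows $\mu_*^o$, which equals $c_0x_0/\|x_0\|^2$ (or $0$ if $x_0=0$).

\section{Optimistic-Pessimistic Linear Bandit Algorithm}
\label{sec:algo}

Fix $\lambda>0$, $\delta\in(0,1)$ and $\alpha_r,\alpha_c\ge1$, and define
\[
\Sigma_t=\lambda I+\sum_{s<t}x_sx_s^\top,\qquad
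\beta_t(\delta,m)=R\sqrt{m\log\frac{1+(t-1)L^2/\lambda}{\delta}}+\sqrt\lambda\,S .
\]
In each round $t$, OPLB performs the following steps.
\begin{enumerate}
\item Compute the $\lambda$-regularized least-squares estimates $\widehat\theta_t\in\mathbb R^d$ from the data $(x_s,r_s)_{s<t}$, and $\widehat\mu_t\in\mathcal V$ from the data $(Px_s,\;c_s-\ip{x_s}{\mu_*^o})_{s<t}$.
\item Form the confidence sets
\begin{align*}
\mathcal C_t^r&=\{\theta\in\mathbb R^d:\|\theta-\widehat\theta_t\|_{\Sigma_t}\le\alpha_r\beta_t(\delta,d)\},\\
\mathcal C_t^c&=\{\mu\in\mathcal V:\|\mu-\widehat\mu_t\|_{\Sigma_t}\le\alpha_c\beta_t(\delta,d-1)\}.
\end{align*}
\item Let $\Pi_t$ be the set of policies $\pi$ on $\mathcal A_t$ with $\ip{x_\pi}{\mu_*^o+\mu}\le\tau$ for all $\mu\in\mathcal C_t^c$. This set contains $\pi_0$.
\item Choose $(\pi_t,\widetilde\theta_t)\in\argmax_{\pi\in\Pi_t,\,\theta\in\mathcal C_t^r}\ip{x_\pi}{\theta}$ and play $x_t\sim\pi_t$.
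\end{enumerate}
\citet{pacchiano20} write $\mathcal C_t^c$ using $P\Sigma_tP$, the Gram matrix of the cost regression. The set is the same, because $Pv=v$ gives $\|v\|_{P\Sigma_tP}=\|v\|_{\Sigma_t}$ for $v\in\mathcal V$.

We quote one result, the confidence ellipsoid for ordinary regression. The original proof quotes it as well.

\begin{theorem}[{\citealp[Theorem~2]{abbasi11}}]\label{thm:ellipsoid}
Let $y_s=\ip{z_s}{\phi}+\xi_s$, where $\phi\in\mathbb R^k$ has $\|\phi\|\le S$ and, for some filtration, $z_s$ is predictable and $\xi_s$ is adapted and conditionally $R$-sub-Gaussian. Let $V_t=\lambda I+\sum_{s<t}z_sz_s^\top$ and $\widehat\phi_t=V_t^{-1}\sum_{s<t}y_sz_s$. For any $\gamma\in(0,1)$, with probability at least $1-\gamma$,
\[
\|\widehat\phi_t-\phi\|_{V_t}\le R\sqrt{\log(\det V_t/\lambda^k)+2\log(1/\gamma)}+\sqrt\lambda\,S\qquad\text{for all }t\ge1.
\]
\end{theorem}

If $\|z_s\|\le L$, the eigenvalues of $V_t$ are at most $\lambda+(t-1)L^2$. Taking $\gamma=\delta^{m/2}$ then gives
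\begin{equation}\label{eq:radius}
\mathbb P\big(\exists t:\ \|\widehat\phi_t-\phi\|_{V_t}>\beta_t(\delta,m)\big)\le\delta^{m/2}\qquad\text{for every }m\ge k.
\end{equation}
This applies to both regressions of Step~1 with $k\le d$, since $c_s-\ip{x_s}{\mu_*^o}=\ip{Px_s}{\mu_*^\perp}+\xi_s^c$.

\section{Regret Analysis}
\label{sec:analysis}

We now prove the bound of \citet[Theorem~2]{pacchiano20}. From here on, $\beta_t$ stands for $\beta_t(\delta,d)$.

\begin{theorem}[Regret of OPLB]\label{thm:main}
Let $\alpha_c=1$ and $\alpha_r=1+2/\Delta$, and suppose that $\lambda\ge L^2$ and $d\ge2$. With probability at least $1-2\delta$,
\begin{equation}\label{eq:main}
\mathcal R_\Pi(T)\le(\alpha_r+1)\beta_T\left(\frac{2L}{\sqrt\lambda}\sqrt{2T\log(1/\delta)}+\sqrt{2Td\log\Big(1+\frac{TL^2}{\lambda}\Big)}\right).
\end{equation}
\end{theorem}

The conditions $\lambda\ge L^2$ and $d\ge2$ are not printed in the original statement, but they come with the tools used to prove it. The first is the usual hypothesis of the elliptical potential lemma (their Proposition~3 asks for $\lambda\ge1$, its form when $L=1$). The second makes the right side of \eqref{eq:radius} at most $\delta$ for $m=d$. With no restriction on $\lambda$ and $d$, the statement is false. Proposition~\ref{prop:range} below treats the remaining parameters.

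We may assume $\delta<1/2$, as otherwise there is nothing to prove. Consider the event
\[
\mathcal E=\Big\{\|\widehat\theta_t-\theta_*\|_{\Sigma_t}\le\beta_t\ \text{ and }\ \|\mu-\mu_*^\perp\|_{\Sigma_t}\le2\beta_t,\ \text{ for all }t\in[T],\ \mu\in\mathcal C_t^c\Big\}.
\]
Apply \eqref{eq:radius} to the rewards with $m=d$ and to the costs with $m=d+1$. Concavity of the square root gives $\beta_t(\delta,d-1)+\beta_t(\delta,d+1)\le2\beta_t$, so by the triangle inequality
\begin{equation}\label{eq:event}
\mathbb P(\mathcal E^c)\le\delta^{d/2}+\delta^{(d+1)/2}\le\delta+\delta^{3/2}.
\end{equation}

The first lemma bounds the widths of the policies played. It holds for any algorithm.

\begin{lemma}[Widths]\label{lem:width}
Let $\lambda\ge L^2$ and $\gamma\in(0,1)$. With probability at least $1-\gamma$,
\[
\sum_{t=1}^T\|x_{\pi_t}\|_{\Sigma_t^{-1}}^2\le2d\log\Big(1+\frac{TL^2}{\lambda}\Big)+\frac{2L^2}{\lambda}\log\frac1\gamma .
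\]
\end{lemma}

\begin{proof}
Put $p=\lambda/L^2\ge1$, $w_t=\|x_{\pi_t}\|^2_{\Sigma_t^{-1}}$ and $q_t=\|x_t\|^2_{\Sigma_t^{-1}}$. Then $pq_t\le1$, and $\mathbb E[q_t\mid\mathcal G_t]\ge w_t$ by Jensen's inequality. The determinant formula for a rank-one update and Bernoulli's inequality give
\[
\Big(\frac{\det\Sigma_t}{\det\Sigma_{t+1}}\Big)^p=\frac1{(1+q_t)^p}\le\frac1{1+pq_t}\le1-\frac{pq_t}2 .
\]
Given $\mathcal G_t$, the left side therefore has mean at most $e^{-pw_t/2}$. Since $w_t$ is $\mathcal G_t$-measurable, the tower rule yields
\[
\mathbb E\Big[e^{\frac p2\sum_{t=1}^Tw_t}\Big(\frac{\det\Sigma_1}{\det\Sigma_{T+1}}\Big)^p\Big]\le1 .
\]
By Markov's inequality, the quantity in brackets is at most $1/\gamma$ with probability at least $1-\gamma$. Take logarithms and use $\det\Sigma_{T+1}/\det\Sigma_1\le(1+TL^2/\lambda)^d$.
\end{proof}

The second lemma is where the constraint enters. We exhibit one pair in $\Pi_t\times\mathcal C_t^r$ whose value is at least $r_{\pi_t^*}$.

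\begin{lemma}[Optimism]\label{lem:optimism}
On $\mathcal E$, we have $\ip{x_{\pi_t}}{\widetilde\theta_t}\ge r_{\pi_t^*}$ for every $t\in[T]$.
\end{lemma}

\begin{proof}
Let $v$ maximize $\ip{x_{\pi_t^*}}{\cdot}$ over the ball $U=\{u\in\mathcal V:\|u\|_{\Sigma_t}\le2\beta_t/\Delta\}$, and let $h\ge0$ be the maximum. Define
\[
\pi=\frac{\pi_t^*+h\,\pi_0}{1+h},\qquad\theta=\theta_*+v .
\]
On $\mathcal E$, every $\mu\in\mathcal C_t^c$ satisfies $\mu_*^o+\mu=\mu_*+\Delta u$ for some $u\in U$. Since $\pi_t^*$ is feasible and $\ip{x_0}{u}=0$,
\[
\ip{x_\pi}{\mu_*+\Delta u}\le\frac{(\tau+\Delta h)+hc_0}{1+h}=\tau ,
\]
so $\pi\in\Pi_t$. Also $\|\theta-\widehat\theta_t\|_{\Sigma_t}\le\beta_t+2\beta_t/\Delta=\alpha_r\beta_t$, so $\theta\in\mathcal C_t^r$. By Step~4,
\[
\ip{x_{\pi_t}}{\widetilde\theta_t}\ge\ip{x_\pi}{\theta}=\frac{(r_{\pi_t^*}+h)+hr_0}{1+h}\ge r_{\pi_t^*},
\]
where the last inequality uses $r_0\ge0$ and $r_{\pi_t^*}\le1$.
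\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
On $\mathcal E$ we have $\|\widetilde\theta_t-\theta_*\|_{\Sigma_t}\le(\alpha_r+1)\beta_T$. Lemma~\ref{lem:optimism} and Cauchy--Schwarz give
\begin{equation}\label{eq:round}
r_{\pi_t^*}-r_{\pi_t}\le\ip{x_{\pi_t}}{\widetilde\theta_t-\theta_*}\le(\alpha_r+1)\beta_T\,\|x_{\pi_t}\|_{\Sigma_t^{-1}} .
\end{equation}
Sum over $t$, apply Cauchy--Schwarz again, and use Lemma~\ref{lem:width} with $\gamma=\delta^4$:
\[
\mathcal R_\Pi(T)\le(\alpha_r+1)\beta_T\sqrt{\frac{8TL^2}{\lambda}\log\frac1\delta+2Td\log\Big(1+\frac{TL^2}{\lambda}\Big)} .
\]
This implies \eqref{eq:main}, because $\sqrt{a+b}\le\sqrt a+\sqrt b$. By \eqref{eq:event} and $\delta<1/2$, the failure probability is at most $\delta+\delta^{3/2}+\delta^4\le2\delta$.
\end{proof}

\begin{remark}\label{rem:r0}
When $r_0$ is known, \citet{pacchiano25} use the smaller factor $\alpha_r=1+2(1-r_0)/\Delta$. Theorem~\ref{thm:main} holds for this choice too. Take $\theta=\theta_*+(1-r_0)v$ in Lemma~\ref{lem:optimism}, which gives $\ip{x_\pi}{\theta}=(r_{\pi_t^*}+h)/(1+h)\ge r_{\pi_t^*}$.
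\end{remark}

We end the section with the cases $\lambda<L^2$ and $d=1$. The proof is in Appendix~\ref{app:range} and is not needed for Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:range}
Let $\alpha_c=1$ and $\alpha_r=1+2/\Delta$. The bound \eqref{eq:main} holds with probability at least $1-2\delta$ whenever both of the following are true:
\[
\text{\rm(i)}\ \ \lambda\ge L^2,\ \text{ or }\ T\ge d^2,\ \text{ or }\ R\ge1/2;\qquad\qquad
\text{\rm(ii)}\ \ d\ge2\ \text{ or }\ \Delta\le4 .
\]
If either {\rm(i)} or {\rm(ii)} is deleted, the statement is false, even with $\lambda=1$.
\end{proposition}

Costs lie in $[0,1]$, so (ii) is automatic unless the constraint is vacuous.

\section{Related Work}
\label{sec:related}

The closest work is \citet{pacchiano20} and its journal extension \citep[Theorem~27]{pacchiano25}. The algorithm, the bound, and the idea of mixing $\pi_t^*$ with $\pi_0$ are theirs. Our Lemma~\ref{lem:optimism} replaces Proposition~1 (closed forms), Lemma~3 (comparison of inverse norms) and Lemma~4 (optimism) of the 2020 paper, and its proof inverts no matrix. Our Lemma~\ref{lem:width} replaces its three-term decomposition, its Lemmas~1 and~2, and its Proposition~3. The safety guarantee, the multi-armed algorithm and the lower bound of that paper are separate results, which we do not revisit.

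Shrinking the optimal action toward a safe one also appears in \citet{moradipari19}. \citet{hutchinson24} analyze the enlarged confidence set when $x_0=0$ and actions are deterministic, so that neither the projection nor the sampling error arises. Explicit mixing weights like ours are used by \citet{kitamura25} and \citet{hu25}, for different algorithms. The former avoid the projection by using one bonus for reward and cost and falling back on the safe policy, which costs an extra term in the regret. These arguments work with confidence widths. To our knowledge, the candidate $\theta_*+v$, which makes it unnecessary to compute or compare the two widths of OPLB, has not been used before. Its nearest relative is the coupled noise of \citet{gangrade25}, whose Thompson sampling algorithm perturbs the reward and cost estimates along a single random vector.

Bounds like Lemma~\ref{lem:width} are known; see \citet[Lemma~8]{efroni20} and \citet[Lemma~C.4]{balancing20}. They are proved by combining the elliptical potential lemma with a martingale concentration inequality. Our proof merges the two steps. It takes the determinant identity from \citet[Lemma~11]{abbasi11} and runs the standard Chernoff argument on the determinant itself. Potentials built from powers of $\Sigma_t$, which we use only in the appendix, appear for example in \citet{carpentier20}.

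\section{Conclusions}

The regret bound of OPLB follows from the usual confidence ellipsoid, one explicit candidate for the algorithm's maximization, and one application of Markov's inequality. The candidate also explains the factor $\alpha_r=1+2/(\tau-c_0)$. The reward confidence set needs one radius to reach $\theta_*$, and $2/(\tau-c_0)$ more to absorb a cost error divided by the safety gap.

\appendix

\section{Proof of Proposition~\ref{prop:range}}
\label{app:range}

Let $\delta<1/2$ and $\ell=L/\sqrt\lambda$. The proof of Theorem~\ref{thm:main} used $d\ge2$ only to obtain \eqref{eq:round} with failure probability $\delta+\delta^{3/2}$. It used $\lambda\ge L^2$ only to sum the widths, with failure probability $\delta^4$. We extend the two steps separately, and then give the counterexamples.

\subsection{Dimension one}

Let $d=1$ and $\Delta\le4$. Then $\alpha_r\beta_t\ge\frac32\beta_t\ge\beta_t(\delta,2)$ and $\beta_t(\delta,0)+\beta_t(\delta,4)=2\beta_t$. Apply \eqref{eq:radius} to the rewards with $m=2$ and to the costs with $m=4$. With probability at least $1-\delta-\delta^2$, we get $\theta_*\in\mathcal C_t^r$ for all $t$, together with the cost inequality in $\mathcal E$.

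If $\theta_*=0$ there is no regret, so by symmetry let $\theta_*>0$. All actions are then nonnegative by Assumption~\ref{ass:range}. For any reward interval containing $\theta_*$, the policies that solve Step~4 are exactly those that maximize $x_\pi$ over $\Pi_t$. Hence $\pi_t$ still solves Step~4 if $\mathcal C_t^r$ is recentered at $\theta_*$. Lemma~\ref{lem:optimism} thus applies with $\widehat\theta_t$ replaced by $\theta_*$, and gives the bound \eqref{eq:round} on $r_{\pi_t^*}-r_{\pi_t}$.

\subsection{Small regularization}

Let $\lambda<L^2$, and suppose first that $T\ge d^2$. Put $N_t=\Sigma_t^{-1/2}$, so that $q_t=\|N_tx_t\|^2$. The square root is operator monotone, so $N_t-N_{t+1}$ is positive semidefinite and its norm is at most its trace. The Sherman--Morrison formula gives $\|N_{t+1}x_t\|^2=q_t/(1+q_t)\le\log(1+q_t)$, and these logarithms sum to $\log(\det\Sigma_{T+1}/\det\Sigma_1)$. Therefore
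\[
\sum_{t=1}^T\sqrt{q_t}\le\sum_{t=1}^T\Big(\|N_{t+1}x_t\|+L\tr(N_t-N_{t+1})\Big)\le\sqrt{Td\log(1+T\ell^2)}+d\ell .
\]
Next, $\|x_{\pi_t}\|_{\Sigma_t^{-1}}\le\mathbb E[\sqrt{q_t}\mid\mathcal G_t]$ and $\sqrt{q_t}\in[0,\ell]$. By the Azuma--Hoeffding inequality, the sum of these conditional means exceeds $\sum_t\sqrt{q_t}+s$ with probability at most $e^{-2s^2/(T\ell^2)}$. So, with probability at least $1-\delta^4$,
\[
\sum_{t=1}^T\|x_{\pi_t}\|_{\Sigma_t^{-1}}\le\sqrt{Td\log(1+T\ell^2)}+d\ell+\ell\sqrt{2T\log(1/\delta)} .
\]
Since $d\le\sqrt T\le\sqrt{2T\log(1/\delta)}$, summing \eqref{eq:round} gives \eqref{eq:main}.

Now suppose that $T<d^2$ and $R\ge1/2$. Then $(\alpha_r+1)\beta_T\ge\sqrt{d\log(2T)}$, so the right side of \eqref{eq:main} is at least $d\sqrt{2T\log(2T)\log(1+T)}$. This is at least $T$: use $d>\sqrt T$ if $T\ge2$, and $d\ge2$ if $T=1$. The regret never exceeds $T$, so \eqref{eq:main} holds.

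\subsection{Counterexamples}

\textbf{Without (i).} Take $T=1000$, $d=T+1$, $\delta=1/4$, $\lambda=\tau=1$, $S=1/L$, and no noise ($R=0$). For an orthonormal basis $b_0,\dots,b_T$, let
\[
\theta_*=b_0/L,\qquad\mu_*=0,\qquad x_0=Lb_0/2,\qquad\mathcal A_t=\{x_0,Lb_t\}.
\]
Then $\alpha_r=3$ and $\beta_t(\delta,m)=1/L$. Suppose OPLB has played $Lb_1,\dots,Lb_{t-1}$. Both estimates are then zero, and $\Sigma_t$ acts as the identity on $b_0$ and $b_t$. The policy with mass $\eta$ on $Lb_t$ has worst-case cost $\eta\le\tau$ and optimistic reward $3\sqrt{\eta^2+(1-\eta)^2/4}$, whose unique maximum is at $\eta=1$. By induction OPLB always plays $Lb_t$, and its regret is $T/2=500$ with certainty. As $L\to\infty$, the right side of \eqref{eq:main} tends to $8\sqrt{2T\log4}<422$.

\medskip
\noindent\textbf{Without (ii).} Take $d=L=S=R=\lambda=1$, $\theta_*=x_0=1$, $\mu_*=0$, $\tau=10$, and independent standard Gaussian noise. Then $\alpha_r=6/5$ and $\Pi_t$ contains every policy. Let $\mathcal A_t=\{1\}$ for $t\le4$, and $\mathcal A_t=\{0,1\}$ afterwards. We have $\Sigma_5=5$ and $\widehat\theta_5=(4+2Z)/5$, where $Z$ is standard Gaussian.

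If $Z<-2-3\beta_T/\sqrt5$, then $\widehat\theta_5+\alpha_r\beta_T/\sqrt5<0$. OPLB then plays $0$, which leaves the estimate and the Gram matrix unchanged. It therefore plays $0$ in all remaining rounds and has regret $T-4$. Let $\delta\to0$ with $T=\lceil\log^3(1/\delta)\rceil$. Then $\beta_T^2=(1+o(1))\log(1/\delta)$, so this event has probability $\delta^{9/10+o(1)}$, which exceeds $2\delta$ for small $\delta$. The right side of \eqref{eq:main} is $\mathcal O(\sqrt T\log(1/\delta))=o(T)$, so the bound fails on this event. \qed

\end{document}
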